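# How Much Can Curriculum Learning Help? The Minimax Risk of Convex Curricula

Claude

*Autonomous unpublished manuscript*

## Abstract

Arora, Wang and Zhang (2025) bound the excess risk of a curriculum of convex Lipschitz tasks under their $(r,\alpha)$ condition. Their bound charges each change of task to the sample of a single task. We show that every change can instead be charged to the pooled sample of that task and all later ones. The resulting bound is strictly smaller for every curriculum with at least two tasks, and their biased regularized ERM algorithm attains it with new regularization parameters. For tasks with equal parameters, the required sample size scales as $(1-\alpha)^{-1}$ instead of $(1-\alpha)^{-2}$. We prove that the bound is minimax optimal up to a universal constant, among all learners and for all parameter values. When the rescaled Lipschitz constants are nonincreasing and the dimension is large, one pass of SGD is exactly minimax optimal among deterministic first-order learners. We also determine how to divide a sample budget among the tasks.

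## 1 Introduction

A learner with few examples of a hard task may still have access to a sequence of easier tasks leading up to it. Curriculum learning [Bengio et al., 2009] trains on these tasks in order and carries the model from each to the next. Its statistical benefits have been studied for linear prediction and mean estimation [Pentina et al., 2015, Xu and Tewari, 2022, Cohen et al., 2024].

Arora et al. [2025] treat general convex losses. They assume that within distance $r_t$ of any predictor lies another whose excess risk on task $t$ is at most $\alpha$ times that of the first on task $t-1$. For $\rho_t$-Lipschitz losses and $n_t$ examples, their main result (their Theorem 4.1) shows that biased regularized empirical risk minimization (RERM) satisfies

$$\mathbb E[\varepsilon_t(\widehat w_t)]\le \frac{2r_t\rho_t}{\sqrt{n_t}}+\alpha\,\mathbb E[\varepsilon_{t-1}(\widehat w_{t-1})], \tag{1}$$

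where $\varepsilon_t$ is the excess risk on task $t$. Their Theorem 4.4 removes the factor 2 using stochastic gradient descent (SGD). To our knowledge, these are the best guarantees known in this model, and no matching lower bound is known.

Work on drifting objectives suggests that there is room to improve them. Dynamic regret can grow with only the square root of the total movement [Zinkevich, 2003, Yang et al., 2016, Zhang et al., 2018], but it measures cumulative error rather than error on the last task. Guarantees at the current time are available under strong convexity [Cutler et al., 2023] and for full-rank regression [Demidovich and Richtárik, 2026]. The $(r,\alpha)$ condition supplies no curvature, and it does not require the data distributions to be close.

Our upper bounds build on last-iterate analysis for a single objective, where linearly decaying step sizes are optimal [Zamani and Glineur, 2025, Defazio et al., 2023, Liu and Zhou, 2024]. The closest technique is that of Condat and Richtárik [2026]. They use a Moreau envelope with a shrinking parameter as a potential, and credit a precursor to Grimmer and Shen. An envelope with a fixed parameter appears in Davis and Drusvyatskiy [2019]. Relatedly, Levinstein et al. [2025] use increasing regularization for continual linear regression with a common solution. We add the observation that a change of task can be absorbed by *enlarging* the envelope parameter, and we find the optimal sequence of enlargements and reductions.

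We prove the following.

1. We replace the bound obtained by unrolling (1) with a smaller, pooled bound, under the same assumptions and for the same algorithm (Theorem 4.1). The original tuning is worse by an unbounded factor (Proposition 4.3).
2. We attain the pooled bound with constant 1 by SGD (Theorem 4.4). A high-probability version needs the $(r,\alpha)$ condition only on a sublevel set (Theorem 4.5).
3. We prove matching lower bounds, within a factor of 50 for all learners (Theorem 5.1) and exactly in a first-order model (Theorem 5.2). This determines the total sample complexity of a curriculum (Corollary 5.3).

**Paper Organization.** Section 2 defines the model and the rate, and Section 3 treats one change of task. Upper bounds are in Section 4 and lower bounds in Section 5. The appendices contain all proofs.

## 2 Problem Setup

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $[T]=\{1,\dots,T\}$, and $a_+=\max\{a,0\}$. The hypothesis set $\mathcal H\subseteq\mathbb R^m$ is closed and convex, $\Pi$ is the projection onto it, and $w_0\in\mathcal H$ is the initial predictor.

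**Multi-task Curriculum.** Task $t\in[T]$ has an unknown distribution $\mathcal D_t$ and a loss $\ell_t(z;\cdot)$ that is convex and $\rho_t$-Lipschitz on $\mathcal H$, with $\rho_t>0$. We fix measurable subgradients $\nabla\ell_t(z;w)$ of norm at most $\rho_t$. The samples $S_t\sim\mathcal D_t^{n_t}$, with $n_t\ge1$, are independent. The empirical risk is $\widehat L_{S_t}$. The population risk $L_{\mathcal D_t}$ is finite and bounded below, and $\varepsilon_t=L_{\mathcal D_t}-\inf_{\mathcal H}L_{\mathcal D_t}$. Task $T$ is the target.

**$(r,\alpha)$ Condition.** Following Arora et al. [2025], we assume that for every $t\ge2$ and $w\in\mathcal H$,

$$\min_{w'\in\mathcal H:\ \|w'-w\|\le r_t}\varepsilon_t(w')\le\alpha_t\,\varepsilon_{t-1}(w). \tag{2}$$

We allow any $r_t,\alpha_t>0$. We also assume that some $u\in\mathcal H$ has $\|u-w_0\|\le r_1$ and $\varepsilon_1(u)\le\Delta$, where $r_1>0$. For example, if $w_0$ was learned on a preceding task 0 that satisfies (2), we condition on $w_0$ and take $\Delta=\alpha_1\varepsilon_0(w_0)$.

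**Rescaling.** To put all tasks in the units of the target, define

$$A_t=\prod_{s=t+1}^T\alpha_s,\qquad f_t=A_t\varepsilon_t,\qquad \sigma_t=A_t\rho_t .$$

Then $f_T=\varepsilon_T$ and $f_t$ is $\sigma_t$-Lipschitz. Condition (2) says that $f_t(w')\le f_{t-1}(w)$ for some $w'$ within distance $r_t$ of $w$.

**The Pooled Rate.** Let $G\in(0,\infty]$ be any Lipschitz constant of $\varepsilon_T$. The choices $G=\infty$ and $G=\rho_T$ are always valid. Define

$$I_t=\frac1{G^2}+\sum_{s=t}^T\frac{n_s}{\sigma_s^2}\quad(t\in[T+1]),\qquad V=V(G)=\sum_{t=1}^T\frac{r_t}{\sqrt{I_t}},\qquad q_t=\sum_{s=1}^t\frac{r_s}{I_s^{3/2}}.$$

Thus $I_t$ measures the information still to come when task $t$ begins. For comparison, unrolling (1) gives $A_1\Delta+2U$, where

$$U=\sum_{t=1}^T\frac{r_t}{\sqrt{n_t/\sigma_t^2}}.$$

Term by term, $V\le U$, and the inequality is strict whenever $T\ge2$.

## 3 Warm-up: Transfer Between Two Tasks

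For $T=2$ and $G=\infty$, the pooled rate is

$$V=\frac{r_1}{\sqrt{n_1/(\alpha_2\rho_1)^2+n_2/\rho_2^2}}+\frac{r_2\rho_2}{\sqrt{n_2}} .$$

This is smaller than $U$. It is also smaller than the rate $(r_1+r_2)\rho_2/\sqrt{n_2}$ obtained by ignoring the first task, because the second sample counts in full in both terms.

To prove such a bound, we must let the learner leave work unfinished when a task ends. We therefore measure progress by the Moreau envelope

$$\Phi_t(w;x)=\min_{u\in\mathcal H}\Big\{f_t(u)+\frac{\|w-u\|^2}{2x^2}\Big\}\quad(x>0),\qquad \Phi_t(w;0)=f_t(w).$$

The minimum is attained because the objective is continuous and coercive. At $x=0$ we call $u=w$ the minimizer. The scale $x$ says how far from a good predictor the learner can afford to be.

**Lemma 3.1.** For all $t\ge2$, $w\in\mathcal H$ and $y>x\ge0$,

$$\Phi_t(w;y)\le\Phi_{t-1}(w;x)+\frac{r_t^2}{2(y^2-x^2)} .$$

Recursion (1) corresponds to reducing the scale to zero after every task. If the scale stays positive, a given increase $y-x$ makes $y^2-x^2$ larger, so the change of task costs less.

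## 4 Curriculum Learning with Pooled Convex Tasks

### 4.1 Learning with Biased RERM

> **Algorithm 1** Biased RERM curriculum [Arora et al., 2025]
>
> Set $\widehat w_0=w_0$. For $t=1,\dots,T$, set
> $$\widehat w_t=\operatorname*{argmin}_{w\in\mathcal H}\Big\{\widehat L_{S_t}(w)+\frac{\mu_t}2\|w-\widehat w_{t-1}\|^2\Big\}.$$
> Return $\widehat w_T$.

**Theorem 4.1.** With $\mu_t=\dfrac{2A_t\rho_t^2}{n_tq_tI_t}$, Algorithm 1 satisfies

$$\mathbb E[\varepsilon_T(\widehat w_T)]\le A_1\Delta+2V=A_1\Delta+\sum_{t=1}^T\frac{2r_t}{\sqrt{G^{-2}+\sum_{s\ge t}n_s/(A_s\rho_s)^2}} .$$

For $T=1$ and $G=\infty$, this is (1) with its original regularization parameter. For longer curricula, $\mu_t$ depends on the later values of $n_s,\rho_s,\alpha_s$, but not on the later radii.

**Proof Sketch.** One RERM step reduces the scale from $y_t$ to $x_t$ at expected cost $2\sigma_t^2(y_t-x_t)^2/n_t$. By Lemma 3.1, entering task $t$ costs $r_t^2/(2(y_t^2-x_{t-1}^2))$. We choose $y_t=\sqrt{q_t/2}\,I_t$ and $x_t=\sqrt{q_t/2}\,I_{t+1}$. The entry costs then sum to $V$, and summation by parts bounds the remaining costs by $V$. ∎

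The gain is easiest to see for a *homogeneous* curriculum, in which $r_t=r$, $\rho_t=\rho$, $n_t=n$ and $\alpha_t=\alpha\in(0,1]$. Its effective length is $K=\min\{T,\lfloor 1/(1-\alpha)\rfloor\}$, with $K=T$ when $\alpha=1$.

**Corollary 4.2.** For a homogeneous curriculum,

$$e^{-1}r\rho\sqrt{K/n}\le V(\infty)\le4r\rho\sqrt{K/n}.$$

If $\alpha<1$ and $n\ge\dfrac{32r^2\rho^2}{(1-\alpha)\epsilon^2}$, then Theorem 4.1 gives $\mathbb E[\varepsilon_T(\widehat w_T)]\le\alpha^{T-1}\Delta+\epsilon$.

The corresponding corollary of Arora et al. [2025] requires $n\ge4r^2\rho^2/((1-\alpha)^2\epsilon^2)$. No sharper analysis of their tuning can close this gap.

**Proposition 4.3.** For all homogeneous parameters there is a curriculum on $\mathcal H=[0,\infty)$, with $\Delta=0$, on which Algorithm 1 with the original choice $\mu_t=2\rho/(r\sqrt n)$ has $\varepsilon_T(\widehat w_T)\ge Kr\rho/(2e\sqrt n)$.

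### 4.2 Learning with SGD

> **Algorithm 2** One pass of SGD through the curriculum
>
> Given $\kappa>0$, set $w=w_0$. For $t=1,\dots,T$ and $k=1,\dots,n_t$, take the $k$th example $z$ of $S_t$ and set
> $$w\leftarrow\Pi\big(w-\eta_{t,k}\nabla\ell_t(z;w)\big),\qquad \eta_{t,k}=\frac{\kappa A_tq_t}{\sigma_t^2}\Big(I_t-\frac k{\sigma_t^2}\Big).$$
> Let $\widehat w_t$ be the iterate at the end of task $t$. Return $\widehat w_T$.

**Theorem 4.4.** With $\kappa=1$, Algorithm 2 satisfies $\mathbb E[\varepsilon_T(\widehat w_T)]\le A_1\Delta+V$.

To interpret the schedule, take $\alpha_t=1$ and $\rho_t=G=\rho$, and put $N_t=1+\sum_{s\ge t}n_s$. Then

$$\eta_{t,k}=\sum_{s\le t}\frac{r_s\,(N_t-k)}{\rho\,N_s^{3/2}} .$$

Each task starts its own copy of the linear-decay schedule of Zamani and Glineur [2025]. Every copy runs to the end of the curriculum, and the copies are added.

Arora et al. [2025] note that (2) should matter only for reasonably good predictors. The next result makes this precise for Algorithm 2.

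**Theorem 4.5.** Let $\delta\in(0,1)$, $\kappa=(1+2\ln(1/\delta))^{-1/2}$, and

$$\Lambda=2A_1\Delta+2V\sqrt{1+2\ln(1/\delta)}.$$

Assume (2) only for those $w$ with $f_{t-1}(w)\le\Lambda$. Then Algorithm 2 satisfies $\varepsilon_T(\widehat w_T)\le\Lambda$ with probability at least $1-\delta$.

### 4.3 A Tighter Bound for Unconstrained Problems

When (2) holds on all of $\mathbb R^m$, the earlier tasks limit how steep the target risk can be.

**Proposition 4.6.** If $\mathcal H=\mathbb R^m$, then $\varepsilon_T$ is $\sigma_{\min}$-Lipschitz, where $\sigma_{\min}=\min_t\sigma_t$. Hence Theorems 4.1 and 4.4 hold with $G=\sigma_{\min}$.

For a homogeneous curriculum with $T\le1/(1-\alpha)$, we have $\sigma_{\min}\ge\rho/e$, and this choice changes the rate by only a constant factor. For much longer curricula it matters, since $V(\sigma_{\min})\le Tr\rho\,\alpha^{T-1}$. We therefore treat bounded and unconstrained domains separately below.

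## 5 Lower Bounds for Curriculum Learning

Throughout this section, $w_0=0$ and $\Delta=0$.

### 5.1 Arbitrary Learners

A learner is any possibly randomized map from the samples to a predictor. It knows the domain, the losses and all parameters.

**Theorem 5.1.** Fix any $T$ and any parameters $(r_t,\alpha_t,\rho_t,n_t)$. Consider either of the following cases, and let $m\ge\min\{T,\,1+\log_4(I_1/I_T)\}$.

- (a) $G=\infty$, and $\mathcal H\subset\mathbb R^m$ is a suitable box.
- (b) $G=\sigma_{\min}$, and $\mathcal H=\mathbb R^m$.

There are losses $\ell_1,\dots,\ell_T$ such that, for every learner $\widehat w$, some distributions satisfying the assumptions of Section 2 give

$$\mathbb E[\varepsilon_T(\widehat w)]\ge V(G)/50 .$$

Together with Theorem 4.4 and Proposition 4.6, this determines the minimax risk within a factor of 50. It is of order $V(\infty)$ over general convex domains and of order $V(\sigma_{\min})$ over $\mathbb R^m$.

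The proof groups the tasks into blocks on which $I_t$ is nearly constant. Each block hides one sign in its own coordinate. Later tasks must keep that sign hidden, so they divide their Lipschitz budget geometrically among the earlier blocks.

### 5.2 The Exact Risk of First-Order Learners

A *deterministic first-order learner* makes at most $n_t$ queries to task $t$, in any adaptively chosen order. A query at $w$ returns $\ell_t(z;w)$ and $\nabla\ell_t(z;w)$ for a fresh $z\sim\mathcal D_t$. The queries and the output are deterministic functions of the parameters and the earlier answers. The choice of subgradients is part of the instance. Algorithm 2 is such a learner.

**Theorem 5.2.** Suppose $\rho_t\le\alpha_t\rho_{t-1}$ for all $t\ge2$, and $\mathcal H=\mathbb R^m$ with $m\ge2+2\sum_tn_t$. Then the minimax excess risk of deterministic first-order learners is exactly $V(\rho_T)$. Algorithm 2 attains it with $\kappa=1$ and $G=\rho_T$.

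For $T=1$ this is the known value $r_1\rho_1/\sqrt{n_1+1}$ [Drori and Teboulle, 2016].

### 5.3 Allocating Samples Across Tasks

Let $R_t=r_1+\dots+r_t$ and $R_0=0$. Let $\Psi:[0,R_T]\to\mathbb R$ be the lower convex hull of the points $(0,0)$ and $(R_t,\sigma_t^2)$, $t\in[T]$. Write $p_t$ for its slope on $[R_{t-1},R_t]$, and set

$$C=\Big(\sum_{t=1}^Tr_t\,p_t^{1/3}\Big)^3 .$$

**Corollary 5.3.** Let $N^\star(\epsilon)$ be the least value of $\sum_tn_t$, over integers $n_t\ge1$, for which expected excess risk $\epsilon$ can be guaranteed on every convex domain. Then

$$\max\Big\{T,\ \frac{C}{2500\,\epsilon^2}\Big\}\le N^\star(\epsilon)\le T+\frac C{\epsilon^2}.$$

Moreover $C\le R_T^2\rho_T^2$, with strict inequality if and only if $\sigma_t^2/\rho_T^2<R_t/R_T$ for some $t$.

The standard guarantee for SGD on the target alone needs $R_T^2\rho_T^2/\epsilon^2$ examples. So the curriculum lowers this coefficient exactly when some task's relative squared Lipschitz constant is below the fraction of the total radius covered by that point.

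## 6 Conclusion

The minimax risk of a convex Lipschitz curriculum is of order $\sum_tr_t/\sqrt{I_t}$, and both biased RERM and SGD attain it. The optimal tuning leaves part of each task for later samples to finish, so its guarantee concerns only the target. It also requires the parameters to be known. Adapting to unknown parameters, finding the exact constant for arbitrary learners, and treating smooth or nonconvex losses remain open.

## A Missing Proofs in Section 3

**Proof of Lemma 3.1.** Let $u$ attain $\Phi_{t-1}(w;x)$, and let $a=\|w-u\|$. By (2), some $u'\in\mathcal H$ has $\|u'-u\|\le r_t$ and $f_t(u')\le f_{t-1}(u)$. Hence

$$\Phi_t(w;y)\le f_{t-1}(u)+\frac{(a+r_t)^2}{2y^2}.$$

If $x=0$, then $a=0$ and we are done. Otherwise the claim follows from the Cauchy–Schwarz inequality

$$\frac{(a+r_t)^2}{y^2}\le\frac{a^2}{x^2}+\frac{r_t^2}{y^2-x^2}.\qquad\square$$

This proof uses (2) only at the point $u$, which satisfies $f_{t-1}(u)\le\Phi_{t-1}(w;x)$.

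## B Missing Proofs in Section 4

For $\kappa>0$, define the scales

$$y_t=\sqrt{\kappa q_t}\,I_t,\qquad x_t=\sqrt{\kappa q_t}\,I_{t+1},\qquad x_0=q_0=0. \tag{3}$$

**Lemma B.1.** Suppose $\widehat w_0=w_0$ and, for some $\gamma\ge1$ and all $t\in[T]$,

$$\mathbb E\,\Phi_t(\widehat w_t;x_t)\le\mathbb E\,\Phi_t(\widehat w_{t-1};y_t)+\frac{\gamma\sigma_t^2(y_t-x_t)^2}{2n_t}.$$

Then $\mathbb E[\varepsilon_T(\widehat w_T)]\le A_1\Delta+\frac V2\big(\frac1\kappa+\gamma\kappa\big)$.

**Proof.** The assumption on $w_0$ gives

$$\Phi_1(w_0;y_1)\le A_1\Delta+\frac{r_1^2}{2y_1^2}. \tag{4}$$

At the other end, every $w\in\mathcal H$ satisfies

$$\varepsilon_T(w)\le\Phi_T(w;x_T)+\tfrac12\kappa q_TI_{T+1}. \tag{5}$$

Indeed, if $G=\infty$ then $x_T=I_{T+1}=0$. Otherwise use $\varepsilon_T(w)\le f_T(u)+G\|w-u\|$, together with

$$G\|w-u\|\le\frac{\|w-u\|^2}{2x_T^2}+\frac{G^2x_T^2}2,\qquad G^2x_T^2=\kappa q_TI_{T+1}.$$

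Since $y_t^2-x_{t-1}^2=\kappa(q_t-q_{t-1})I_t^2=\kappa r_t\sqrt{I_t}>0$, we have

$$\sum_{t=1}^T\frac{r_t^2}{2(y_t^2-x_{t-1}^2)}=\frac V{2\kappa}. \tag{6}$$

Since $I_t-I_{t+1}=n_t/\sigma_t^2$, we have $\sigma_t^2(y_t-x_t)^2/n_t=\kappa q_t(I_t-I_{t+1})$. Summation by parts gives

$$\sum_{t=1}^T\frac{\sigma_t^2(y_t-x_t)^2}{n_t}+\kappa q_TI_{T+1}=\kappa\sum_{t=1}^T(q_t-q_{t-1})I_t=\kappa V. \tag{7}$$

Now start from (4), alternate the hypothesis with Lemma 3.1, and finish with (5). By (6), (7) and $\gamma\ge1$, the added terms total at most $V/(2\kappa)+\gamma\kappa V/2$. $\square$

### B.1 Missing Proofs in Section 4.1

Inequality (8) below is the minibatch-prox inequality of Wang et al. [2017], up to its constant. We include its proof.

**Lemma B.2.** Fix $w\in\mathcal H$ and $y>x\ge0$. Let $\widehat w$ be the biased RERM solution for task $t$ with bias $w$ and parameter $\mu=1/(A_ty(y-x))$. Then

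$$\mathbb E\,\Phi_t(\widehat w;x)\le\Phi_t(w;y)+\frac{2\sigma_t^2(y-x)^2}{n_t}.$$

**Proof.** Put $\nu=A_t\mu$. Then $\widehat w$ minimizes the $\nu$-strongly convex function $A_t\widehat L_{S_t}+\frac\nu2\|\cdot-w\|^2$ over $\mathcal H$. So for every $u\in\mathcal H$,

$$A_t\widehat L_{S_t}(\widehat w)+\tfrac\nu2\|\widehat w-w\|^2+\tfrac\nu2\|u-\widehat w\|^2\le A_t\widehat L_{S_t}(u)+\tfrac\nu2\|u-w\|^2 .$$

Let $\widehat w^{(i)}$ be the solution after the $i$th example $z_i$ is replaced by an independent copy. Apply the display to each of the two samples, with $u$ equal to the other solution, and add. This gives

$$\nu\|\widehat w-\widehat w^{(i)}\|^2\le\frac{2\sigma_t}{n_t}\|\widehat w-\widehat w^{(i)}\|.$$

The point $\widehat w^{(i)}$ has the law of $\widehat w$ and is independent of $z_i$. Therefore

$$A_t\,\mathbb E\big[L_{\mathcal D_t}(\widehat w)-\widehat L_{S_t}(\widehat w)\big]=\frac{A_t}{n_t}\sum_i\mathbb E\big[\ell_t(z_i;\widehat w^{(i)})-\ell_t(z_i;\widehat w)\big]\le\frac{2\sigma_t^2}{\nu n_t}.$$

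Now let $u$ attain $\Phi_t(w;y)$. It does not depend on $S_t$, so taking expectations in the first display yields

$$\mathbb E\Big[f_t(\widehat w)-f_t(u)+\frac\nu2\|\widehat w-u\|^2\Big]\le\frac\nu2\|w-u\|^2+\frac{2\sigma_t^2}{\nu n_t}. \tag{8}$$

Set $\lambda=(y-x)/y$, so that $\lambda\nu=y^{-2}$ and $\lambda/\nu=(y-x)^2$. The point $v=\lambda\widehat w+(1-\lambda)u$ lies in $\mathcal H$, and $\|\widehat w-v\|=(x/y)\|\widehat w-u\|$. Using $v$ in the definition of the envelope, and convexity of $f_t$,

$$\Phi_t(\widehat w;x)\le f_t(u)+\lambda\Big[f_t(\widehat w)-f_t(u)+\frac\nu2\|\widehat w-u\|^2\Big].$$

This also holds for $x=0$, where $\lambda=1$. Take expectations and apply (8). $\square$

**Proof of Theorem 4.1.** Take $\kappa=1/2$ in (3). Then $y_t(y_t-x_t)=q_tI_tn_t/(2\sigma_t^2)$, so the stated $\mu_t$ equals $1/(A_ty_t(y_t-x_t))$. Lemma B.2, applied conditionally on $S_1,\dots,S_{t-1}$, gives the hypothesis of Lemma B.1 with $\gamma=4$. $\square$

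**Proof of Corollary 4.2.** We have $V(\infty)=r\rho\,\Sigma/\sqrt n$, where

$$\Sigma=\sum_{k=1}^T\Big(\sum_{i=0}^{k-1}\alpha^{-2i}\Big)^{-1/2}.$$

Since $\alpha\ge1-1/K$, we have $\alpha^{K-1}\ge1/e$. For $k\le K$ the inner sum is therefore at most $e^2K$, which gives $\Sigma\ge\sqrt K/e$.

By the AM–GM inequality, the inner sum is at least $k\alpha^{-(k-1)}$. Hence $\Sigma\le\sum_{k\le T}\alpha^{(k-1)/2}k^{-1/2}\le2\sqrt T$. For $\alpha<1$, let $X$ be geometric with $\mathbb P(X\ge k)=\alpha^{(k-1)/2}$. Then

$$\Sigma\le\mathbb E\sum_{k\le X}k^{-1/2}\le2\sqrt{\mathbb EX}=\frac2{\sqrt{1-\sqrt\alpha}}\le\sqrt{\frac8{1-\alpha}} .$$

This proves the sample size claim. Finally, $\Sigma\le4\sqrt K$ because $a\le2\lfloor a\rfloor$ for $a\ge1$. $\square$

**Proof of Proposition 4.3.** Let $w_0=0$ and $c=\rho/(e\sqrt n)$. Use the deterministic losses

$$\ell_t(z;w)=\frac c{A_t}\big((t-T+K)_+\,r-w\big)_+ .$$

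For $t\le T-K$ they vanish on $\mathcal H$. For larger $t$ we have $A_t\ge1/e$, so they are $(\rho/\sqrt n)$-Lipschitz. Condition (2) holds with $w'=w+r$, and $\varepsilon_1(r)=0$.

The algorithm does not move during the first $T-K$ tasks. On each later task it moves by at most $(\rho/\sqrt n)/\mu_t=r/2$. Thus $\widehat w_T\le Kr/2$ and $\varepsilon_T(\widehat w_T)\ge cKr/2$. $\square$

### B.2 Missing Proofs in Section 4.2

The choice of the comparison point $v$ below follows Zamani and Glineur [2025].

**Lemma B.3.** Fix $w\in\mathcal H$, $b\ge0$ and $h>0$. Let $g=A_t\nabla\ell_t(z;w)$ with $z\sim\mathcal D_t$, and let $w^+=\Pi(w-bhg)$. Then

$$\Phi_t(w^+;b)\le\Phi_t(w;b+h)+\tfrac12h^2\sigma_t^2+\xi,$$

where $\mathbb E\xi=0$ and $\mathbb Ee^{\lambda\xi}\le\exp\big(\lambda^2h^2\sigma_t^2\,\Phi_t(w;b+h)\big)$ for all real $\lambda$.

**Proof.** Let $u$ attain $\Phi_t(w;b+h)$, and put $a=(w-u)/(b+h)$. Then $\Phi_t(w;b+h)=f_t(u)+\|a\|^2/2$. Let

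$$v=w-ba=\frac{hw+bu}{b+h}\in\mathcal H.$$

Since $\mathbb Eg$ is a subgradient of $f_t$ at $w$,

$$f_t(v)\le f_t(u)+\frac h{b+h}\big(f_t(w)-f_t(u)\big)\le f_t(u)+h\langle\mathbb Eg,a\rangle .$$

The projection is nonexpansive, so $\|w^+-v\|\le b\|a-hg\|$. Therefore

$$\Phi_t(w^+;b)\le f_t(v)+\tfrac12\|a-hg\|^2\le\Phi_t(w;b+h)+\tfrac12h^2\sigma_t^2+h\langle\mathbb Eg-g,a\rangle .$$

The first inequality also holds for $b=0$, where $w^+=v=w$.

Let $\xi$ be the last term. Since $f_t\ge0$, we have $|h\langle g,a\rangle|^2\le2h^2\sigma_t^2\Phi_t(w;b+h)$. Hoeffding's lemma gives the bound on $\mathbb Ee^{\lambda\xi}$. $\square$

**Proof of Theorem 4.4.** For any $\kappa$, put $h_t=(y_t-x_t)/n_t=\sqrt{\kappa q_t}/\sigma_t^2$. Then $\eta_{t,k}=A_th_t(y_t-kh_t)$. So step $k$ of task $t$ is the update of Lemma B.3 with $h=h_t$ and $b=y_t-kh_t\ge0$.

Apply that lemma conditionally on the past and sum over $k$. This gives the hypothesis of Lemma B.1 with $\gamma=1$. Now take $\kappa=1$. $\square$

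**Proof of Theorem 4.5.** We use a recursive bound on exponential moments, in the spirit of Harvey et al. [2019].

Let $Z_0=A_1\Delta$. Let $Z_1,Z_2,\dots$ list, in time order, the envelope values on entering each task and after each SGD step, at the scales used in the preceding proof. End the list with $\varepsilon_T(\widehat w_T)$. All $Z_i$ are nonnegative.

Whenever $Z_{i-1}\le\Lambda$, inequality (4), Lemma 3.1, Lemma B.3 or inequality (5) gives

$$Z_i\le Z_{i-1}+d_i+\xi_i,\qquad \mathbb E[e^{\lambda\xi_i}\mid\text{past}]\le e^{\lambda^2v_iZ_{i-1}},$$

with deterministic $d_i,v_i\ge0$. Lemma 3.1 applies under the weaker assumption by the remark after its proof. At an SGD step of task $t$, we have $v_i=2d_i=h_t^2\sigma_t^2$. At all other steps, $v_i=\xi_i=0$. By (6) and (7),

$$\sum_id_i=\frac V2\Big(\kappa+\frac1\kappa\Big),\qquad\sum_iv_i\le\kappa V.$$

Define

$$\lambda_i=\frac1{\kappa V+\sum_{j\le i}v_j},\qquad M_i=\exp\Big(\lambda_iZ_i-\frac{Z_0+\sum_{j\le i}d_j}{\kappa V}\Big).$$

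Then $M_0=1$ and $1/(2\kappa V)\le\lambda_i\le1/(\kappa V)$. Also $\lambda_{i-1}-\lambda_i=v_i\lambda_i\lambda_{i-1}\ge v_i\lambda_i^2$. So on the event $Z_{i-1}\le\Lambda$,

$$\mathbb E[e^{\lambda_iZ_i}\mid\text{past}]\le\exp\big(\lambda_{i-1}Z_{i-1}+d_i/(\kappa V)\big).$$

Thus $M$, stopped at the first index with $Z_i>\Lambda$, is a nonnegative supermartingale.

Our choice of $\kappa$ gives $\Lambda=2(Z_0+\sum_id_i)+2\kappa V\ln(1/\delta)$. Hence $Z_i>\Lambda$ implies $M_i>1/\delta$. By Markov's inequality for the stopped process, this happens for some $i$ with probability at most $\delta$. $\square$

### B.3 Missing Proofs in Section 4.3

**Proof of Proposition 4.6.** Fix $t$, a point $v$, and a nonzero subgradient $g$ of $f_T$ at $v$. Let $R=\sum_{s>t}r_s$, and let $w=v+\lambda g/\|g\|$ with $\lambda>0$. Iterating (2) gives $w'$ with $\|w'-w\|\le R$ and $f_T(w')\le f_t(w)$. Therefore

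$$(\lambda-R)\|g\|\le f_T(v)+\langle g,w'-v\rangle\le f_T(w')\le f_t(v)+\lambda\sigma_t .$$

Divide by $\lambda$ and let $\lambda\to\infty$ to get $\|g\|\le\sigma_t$. $\square$

## C Missing Proofs in Section 5

### C.1 Missing Proofs in Section 5.1

For $\theta,w\in\mathbb R$ and $\omega\in\{\pm1\}$, define

$$\varphi_\theta^\omega(w)=\begin{cases}2(|w|+\theta)_+,&\theta\le0,\\ \max\{|w|,\theta\}-\omega w,&\theta>0.\end{cases}$$

This function is convex and nonnegative in $w$, and it vanishes at $w=\omega\theta_+$. It depends on $\omega$ only through a linear term, which can be hidden in noise.

**Lemma C.1.** Let $-D\le\theta\le\theta'\le D$ and $w\in\mathbb R$. There is $w'$ with $|w'-w|\le\theta'-\theta$ and $\varphi_{\theta'}^\omega(w')\le\varphi_\theta^\omega(w)$. If $|w|\le D$, we can also ensure $|w'|\le D$.

**Proof.** By symmetry, take $\omega=1$.

If $\theta'\le0$, move $w$ toward zero by $\min\{|w|,\theta'-\theta\}$. The value either stays the same or becomes zero.

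If $\theta\ge0$ and $\theta'>0$, then $\varphi^1_{\theta'}(w')=\max\{0,\theta'-w',-2w'\}$ and $\varphi^1_\theta(w)\ge\max\{0,\theta-w,-2w\}$. Take $w'=w$ if $w\ge\theta'$, and otherwise take $w'=\min\{w+\theta'-\theta,\theta'\}$. Either the new value is zero, or $\theta'-w'=\theta-w$ and $w'\ge w$.

If $\theta<0<\theta'$, apply the two moves in turn, passing through parameter $0$. Both moves preserve $[-D,D]$. $\square$

**Proof of Theorem 5.1.** We use Assouad's method [Tsybakov, 2009, Chapter 2]. Signs are hidden in biased coins, as in single-task lower bounds [Agarwal et al., 2012].

*Step 1: blocks.* Let $t_1=1$. Let $t_{j+1}$ be the first $t\le T$ with $I_t\le I_{t_j}/4$, as long as one exists. These indices start consecutive blocks $B_1,\dots,B_d$ that partition $[T]$. With $J_j=I_{t_j}$,

$$J_k\le4^{j-k}J_j\ \ (j\le k),\qquad I_t>J_j/4\ \ (t\in B_j),\qquad\sum_{t\in B_k}\frac{n_t}{\sigma_t^2}\le J_k. \tag{9}$$

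In particular $d\le\min\{T,1+\log_4(I_1/I_T)\}\le m$. We take $m=d$, since the losses can ignore additional coordinates. Define

$$D_j=\frac12\sum_{t\in B_j}r_t,\qquad\theta_{j,t}=-D_j+\sum_{s\in B_j,\ s\le t}r_s\quad(0\le t\le T),\qquad c_j=\frac1{8\sqrt{J_j}} .$$

In case (a), let $\mathcal H=\prod_j[-D_j,D_j]$.

*Step 2: losses and distributions.* Fix $t\in B_k$. Call $j$ *active* if $\theta_{j,t}>0$, which implies $j\le k$. For $j\le k$, set $b_{j,t}=\frac12\sigma_t2^{(j-k)/2}$. For $z\in\{\pm1\}^d$, define the convex loss $\ell_t$ by

$$A_t\ell_t(z;w)=\sum_{j\text{ inactive}}2c_j(|w_j|+\theta_{j,t})_++\sum_{j\text{ active}}\big(c_j\max\{|w_j|,\theta_{j,t}\}-b_{j,t}z_jw_j\big).$$

Given $\omega\in\{\pm1\}^d$, let $\mathcal D_t^\omega$ have independent coordinates. An active coordinate has mean $\omega_jc_j/b_{j,t}$, and an inactive one has mean zero.

Since $n_t\ge1$, we have $J_k\ge\sigma_t^{-2}$. So (9) gives

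$$c_j\le\tfrac18\sigma_t2^{j-k}\qquad(j\le k). \tag{10}$$

Thus $c_j/b_{j,t}\le1/4$, and the distributions are well defined.

*Step 3: Lipschitz constants.* The part of $A_t\ell_t$ involving $z$ is linear, with Lipschitz constant at most $(\sum_{j\le k}b_{j,t}^2)^{1/2}\le\sigma_t/\sqrt2$. The rest is a sum over coordinates whose $j$th term is $2c_j$-Lipschitz.

In case (a), the terms with $j>k$ vanish on $\mathcal H$. By (10), the sum has Lipschitz constant at most $2(\sum_{j\le k}c_j^2)^{1/2}\le\sigma_t/(2\sqrt3)$.

In case (b), $J_d\ge\sigma_{\min}^{-2}\ge\sigma_t^{-2}$. So $c_j\le\frac18\sigma_t2^{j-d}$ for all $j\le d$, and the same bound holds.

Since $1/\sqrt2+1/(2\sqrt3)<1$, the loss $\ell_t$ is $\rho_t$-Lipschitz on $\mathcal H$ in both cases.

*Step 4: the $(r,\alpha)$ condition.* The expectation of $A_t\ell_t(z;w)$ is

$$\sum_{j=1}^dc_j\,\varphi_{\theta_{j,t}}^{\omega_j}(w_j). \tag{11}$$

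Its minimum over $\mathcal H$ is zero, so it equals $f_t(w)$. From $t-1$ to $t\in B_k$, only $\theta_{k,t}$ changes, and it increases by $r_t$. Lemma C.1, applied to coordinate $k$, gives (2).

For $t=0$, expression (11) vanishes at $w_0=0$. The same lemma therefore gives the initial condition with $\Delta=0$.

*Step 5: the signs stay hidden.* Let $P_\omega$ be the law of all the samples, and let $\omega'$ differ from $\omega$ only in coordinate $j$. Two random signs with means $p$ and $-p$ have Hellinger affinity $\sqrt{1-p^2}$. Affinities multiply over independent coordinates, and two laws with affinity $a$ have total variation distance at most $\sqrt{1-a^2}$. Using $1-\prod_i(1-p_i^2)\le\sum_ip_i^2$ and (9),

$$\mathrm{TV}(P_\omega,P_{\omega'})^2\le\sum_{k\ge j}\sum_{t\in B_k}\frac{n_tc_j^2}{b_{j,t}^2}\le\sum_{k\ge j}\frac{2^{k-j}J_k}{16J_j}\le\frac1{16}\sum_{k\ge j}2^{j-k}\le\frac18 .$$

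Independent randomness in the learner does not change this distance.

*Step 6: the risk.* We have $\theta_{j,T}=D_j>0$. The functions $\varphi^{+1}_{D_j}$ and $\varphi^{-1}_{D_j}$ are nonnegative, and their sum is at least $2D_j$ everywhere. Integrating against the measure $\min\{P_\omega,P_{\omega'}\}$ gives

$$\mathbb E_\omega\,\varphi_{D_j}^{\omega_j}(\widehat w_j)+\mathbb E_{\omega'}\,\varphi_{D_j}^{\omega'_j}(\widehat w_j)\ge2D_j\big(1-8^{-1/2}\big),$$

where $\widehat w_j$ is here the $j$th coordinate of the output. Averaging over $\omega$, and using (11) and (9),

$$2^{-d}\sum_\omega\mathbb E_\omega[\varepsilon_T(\widehat w)]\ge\big(1-8^{-1/2}\big)\sum_jc_jD_j\ge\frac{1-8^{-1/2}}{32}\sum_t\frac{r_t}{\sqrt{I_t}}\ge\frac V{50}.\qquad\square$$

### C.2 Missing Proofs in Section 5.2

**Proof of Theorem 5.2.** The upper bound is Theorem 4.4. For the lower bound we adapt the resisting oracle of Nemirovski and Yudin [1983]. The hypothesis says that $\sigma_1\ge\dots\ge\sigma_T=\rho_T=G$.

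*The instance.* Consider the pairs $(s,i)$ with $s\in[T]$ and $i\in[n_s]$, together with one extra pair $(T,n_T+1)$, in lexicographic order. Let $v_{s,i}$ be orthonormal vectors indexed by these pairs. Put $V_t=\sum_{s\le t}r_s/\sqrt{I_s}$, and define

$$F_t(w)=\Big(V_t+\max_{(s,i):\,s\ge t}\sigma_s\langle v_{s,i},w\rangle\Big)_+,\qquad a_t=-\frac{r_t}{\sqrt{I_t}}\sum_{(s,i):\,s\ge t}\frac{v_{s,i}}{\sigma_s}.$$

Each $F_t$ is convex and $\sigma_t$-Lipschitz. The extra pair accounts for the term $G^{-2}$ in $I_t$, so $\|a_t\|=r_t$.

Adding $a_t$ to $w$ lowers every term in the maximum by $V_t-V_{t-1}$. Hence $F_1(a_1)=0$, and $F_t(w+a_t)\le F_{t-1}(w)$ for $t\ge2$. By induction, $\min F_t=0$. So the deterministic losses $\ell_t=F_t/A_t$ have $f_t=F_t$ and satisfy the assumptions of Section 2 with $\Delta=0$.

As the subgradient of $\ell_t$, choose the gradient of the first maximizing piece when $F_t(w)>0$, and zero otherwise.

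*Choosing the vectors.* We may assume that the learner uses all $N=\sum_tn_t$ queries. Suppose its $i$th query to task $t$ is at $w$. At that moment, choose a unit vector $v_{t,i}$ orthogonal to all vectors chosen so far and to all query points so far, including $w$.

The piece $(t,i)$ then contributes zero to the maximum at $w$, so $F_t(w)\ge V_t>0$. Every piece of $F_t$ whose vector is not yet chosen will also contribute zero at $w$, and it comes after $(t,i)$ in the order. The answer to the query is therefore determined by the vectors already chosen, and it agrees with the final instance.

When the learner outputs $\widehat w$, choose $v_{T,n_T+1}$ orthogonal to $\widehat w$, to the $N$ query points, and to the $N$ earlier vectors. All these choices are possible because $m\ge2N+2$. Then $\varepsilon_T(\widehat w)=F_T(\widehat w)\ge V_T=V(\rho_T)$. $\square$

### C.3 Missing Proofs in Section 5.3

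**Proof of Corollary 5.3.** Take $G=\infty$, so that $I_{T+1}=0$. The slopes satisfy $0<p_1\le\dots\le p_T$, since $\Psi$ is convex and $p_1=\min_t\sigma_t^2/R_t$.

*Lower bound.* For any allocation, $\sigma_t^2\ge\Psi(R_t)$ and summation by parts give

$$\sum_tn_t=\sum_t\sigma_t^2(I_t-I_{t+1})\ge\sum_t\Psi(R_t)(I_t-I_{t+1})=\sum_tr_tp_tI_t. \tag{12}$$

By Hölder's inequality,

$$C\le\Big(\sum_tr_tp_tI_t\Big)\Big(\sum_tr_tI_t^{-1/2}\Big)^2\le V^2\sum_tn_t .$$

By Theorem 5.1(a), guaranteeing risk $\epsilon$ requires $V\le50\epsilon$. Also $\sum_tn_t\ge T$.

*Upper bound.* Set $\widetilde I_t=\epsilon^{-2}(C/p_t)^{2/3}$ for $t\le T$, and $\widetilde I_{T+1}=0$. Let $\widetilde n_t=\sigma_t^2(\widetilde I_t-\widetilde I_{t+1})\ge0$.

If $\widetilde n_t>0$, then $t=T$ or $p_t<p_{t+1}$. In either case $R_t$ is a vertex of the hull, so $\Psi(R_t)=\sigma_t^2$. Thus (12) is an equality for these values, and

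$$\sum_t\widetilde n_t=\frac C{\epsilon^2},\qquad\sum_tr_t\widetilde I_t^{-1/2}=\epsilon .$$

Take $n_t=\lfloor\widetilde n_t\rfloor+1$. Then $I_t\ge\widetilde I_t$, so $V\le\epsilon$, and Theorem 4.4 applies.

*Comparison with the target alone.* By Jensen's inequality,

$$C\le R_T^2\sum_tr_tp_t=R_T^2\rho_T^2,$$

with equality exactly when all $p_t$ are equal. This happens exactly when no point $(R_t,\sigma_t^2)$ lies strictly below the segment from $(0,0)$ to $(R_T,\rho_T^2)$. $\square$
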